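\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\w}{\mathbf{w}}

\begin{document}
\title{In How Many Places Can the Resolvent Be Like a Rank One Matrix?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an $n$ by $n$ matrix $A$ and $\epsilon \in (0,1)$, let $S_{\epsilon}(A)$ be the set of points at which the resolvent can be approximated by a rank one matrix with relative 2-norm error less than $\epsilon$. Greenbaum, Kyanfar, and Salemi related this set to pseudospectra inside certain disks about the eigenvalues. We study what can happen outside these disks. A pseudospectrum has at most $n$ connected components, each containing an eigenvalue. We show that, for every $\epsilon$, the largest possible number of components of $S_{\epsilon}(A)$ lies between $(1/108 - o(1))n^3$ and $2n^3$. Few of the components can be deep: at most $20(n-2)$ of those without an eigenvalue meet $S_{\epsilon/2}(A)$. When the required depth is large enough, depending on $n$, this bound drops to $n-2$, while for $n \geq 5$ there are matrices with $n-4$ such components of arbitrarily large depth. Both families of examples can be chosen to have distinct eigenvalues $\lambda_j$, with the second smallest singular value of every $A - \lambda_j I$ as close to $1$ as desired. In addition, if $n$ is not restricted, the relative error can approximate any continuous $[0,1]$-valued function on a compact set that avoids the origin, with $A$ nilpotent.
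\end{abstract}

\section{Introduction} \label{sec:intro}

Let $A$ be a complex $n$ by $n$ matrix with $n \geq 2$, and write $\sigma_1(B) \geq \sigma_2(B) \geq \cdots$ for the singular values of a matrix $B$. When $z$ is not an eigenvalue of $A$, the best rank one approximation to the resolvent $(A-zI)^{-1}$ has relative 2-norm error
\[
\rho_A(z) := \frac{\sigma_2((A-zI)^{-1})}{\sigma_1((A-zI)^{-1})} = \frac{\sigma_n(A-zI)}{\sigma_{n-1}(A-zI)} .
\]
At the eigenvalues we put $\rho_A = 0$. Greenbaum, Kyanfar, and Salemi \cite{GKS} introduced the sets
\[
S_{\epsilon}(A) := \{ z \in \C : \rho_A(z) < \epsilon \} , \qquad 0 < \epsilon < 1 ,
\]
and compared them with the pseudospectra $\Lambda_{\alpha}(A) := \{ z \in \C : \sigma_n(A-zI) < \alpha \}$. Every connected component of a pseudospectrum contains an eigenvalue, so there are at most $n$ components \cite[Theorem 2.4]{TrefEmb}. We ask how much of this remains true for $S_{\epsilon}(A)$.

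Call a connected component $\Omega$ of $S_{\epsilon}(A)$ {\em free} if it contains no eigenvalue, and define its {\em depth} to be
\[
\delta(\Omega) := \max_{z \in \Omega} \, \log \frac{\epsilon}{\rho_A(z)} .
\]
Thus $\Omega$ meets a smaller set $S_{\epsilon'}(A)$ exactly when $\delta(\Omega) > \log(\epsilon/\epsilon')$. We begin with some elementary facts, the first of which shows that the maximum exists.

\begin{theorem} \label{thm:simple}
Let $\epsilon \in (0,1)$.
\begin{enumerate}
\item
A free component of $S_{\epsilon}(A)$ is bounded and open, its closure contains no eigenvalue, and $\rho_A = \epsilon$ on its boundary.
\item
Let $\delta \geq 0$, and let $U$ be a bounded open set whose closure contains no eigenvalue. Suppose that
\begin{equation}
\rho_A > \epsilon \mbox{ on } \partial U \quad \mbox{and} \quad \rho_A(z_0) < \epsilon e^{-\delta} \mbox{ for some } z_0 \in U . \label{well}
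\end{equation}
Then $U$ contains a free component of depth greater than $\delta$. These hypotheses continue to hold for all matrices sufficiently close to $A$.
\item
If $A$ is normal, then $S_{\epsilon}(A)$ has no free components.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item
The set $S_{\epsilon}(A)$ is bounded because $\rho_A(z) \geq (|z| - \|A\|)/(|z| + \|A\|)$ for $|z| > \|A\|$. Since $\rho_A$ is continuous off the spectrum, a free component $\Omega$ is open. It is also closed relative to $S_{\epsilon}(A)$, so no point of $\partial \Omega$ belongs to $S_{\epsilon}(A)$. In particular, such a point is not an eigenvalue, and continuity gives $\rho_A = \epsilon$ there.
\item
The component containing $z_0$ does not meet $\partial U$, so it lies in $U$. As $B \rightarrow A$, the eigenvalues of $B$ stay away from $\overline{U}$ and $\rho_B \rightarrow \rho_A$ uniformly on $\overline{U}$.
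\item
Let $z \in S_{\epsilon}(A)$ be a point outside the spectrum, and list the eigenvalues with multiplicity so that $\lambda_1$ is closest to $z$. Then $z$ lies in $\bigcap_{j \geq 2} \{ \zeta : |\zeta - \lambda_1| < \epsilon |\zeta - \lambda_j| \}$. This intersection of disks is a convex subset of $S_{\epsilon}(A)$ containing $\lambda_1$. \qedhere
\end{enumerate}
\end{proof}

A set $U$ as in item 2 will be called a {\em $\delta$-well} for $A$, or simply a {\em well} when $\delta = 0$.

For a matrix with distinct eigenvalues $\lambda_j$, the comparison with pseudospectra in \cite[Theorem 2]{GKS} and the inner approximations to $S_{\epsilon}(A)$ in \cite[Corollary 5]{GKS} are confined to the disks
\begin{equation}
\D \big( \lambda_j , \, \sigma_{n-1}(A - \lambda_j I) \big) , \qquad j = 1, \ldots , n . \label{disks}
\end{equation}
When the radii are near $1$ and the sets in question lie well inside the disks, these results place a pseudospectrum between two sets $S_{\epsilon'}(A)$ and $S_{\epsilon}(A)$ with $\epsilon'$ and $\epsilon$ comparable. An experiment in \cite{GKS} shows that the two kinds of sets can look very different when the radii are tiny. The near rank one behavior of resolvents was noticed earlier in \cite{GreenWell}, and $\partial S_{\epsilon}(A)$ has recently been considered as a contour for bounding functions of $A$ \cite{CrouGreen}. Condori \cite{Condori} studied maximum principles for individual singular values of analytic matrix functions, including resolvents. We know of no earlier example of a free component and no earlier count of the components of $S_{\epsilon}(A)$.

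Section \ref{sec:example} gives a $5$ by $5$ matrix with a free component. In Section \ref{sec:prescribed} we turn this example into a general construction. It shows that, for nilpotent matrices of unrestricted size, $\rho_A$ can approximate any continuous $[0,1]$-valued function on a compact subset of $\C \setminus \{0\}$. For $n \geq 5$, it also gives $n$ by $n$ matrices with $n-4$ free components of arbitrarily large depth.

Sections \ref{sec:cubic} and \ref{sec:upper} determine the order of the largest possible number of components. For every $\epsilon \in (0,1)$ and $n \geq 12$, this number lies between
\[
2 ( \lfloor n/6 \rfloor - 1 )^3 \quad \mbox{and} \quad 2n^3 .
\]
Thus it grows faster than the number of entries of $A$.

In Section \ref{sec:deep} we show that a linear bound returns when shallow components are ignored. For every $A$, $\epsilon$, and $\delta > 0$, at most $(8/3 + 12/\delta)(n-2)$ free components have depth $\delta$ or more. The factor multiplying $n-2$ can be replaced by one that tends to $1$ as $\delta \rightarrow \infty$, which matches the examples of Section \ref{sec:prescribed} to within two components. Counting only those components that survive a change of threshold is an idea from topological persistence. See \cite{Buhovsky} for its use in B\'ezout-type theorems for entire maps.

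Section \ref{sec:pseudo} returns to the disks (\ref{disks}). We show that both families of examples can be arranged to have all radii near $1$ and all of the constructed components outside the disks. Section \ref{sec:open} lists some questions that we leave unanswered.

We use $\| \cdot \|$ for the 2-norm, $B^H$ for the conjugate transpose, $\oplus$ for the block diagonal sum, and $\D(c,R)$ for the open disk with center $c$ and radius $R$. We set $\sigma_2(B) = 0$ if $B$ has only one column. The inequality $|\sigma_j(B+E) - \sigma_j(B)| \leq \|E\|$ is used without further comment. Numbered results from \cite{GKS} refer to the arXiv version of January 2025.

\section{A Small Example} \label{sec:example}

For $t > 0$, consider the nilpotent matrix
\[
A = \left[ \begin{array}{cc} 0 & t^2 \\ 0 & 0 \end{array} \right] \oplus
\left[ \begin{array}{ccc} 0 & t & -t^2 \\ 0 & 0 & t \\ 0 & 0 & 0 \end{array} \right] .
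\]
With $w = 1/z$, the resolvent is a scalar multiple of $I + wA + w^2 A^2$. This matrix has the entry $t^2 w$ in position $(1,2)$ and the entry $t^2 w (w-1)$ in position $(3,5)$. Its remaining entries form a matrix of norm at most $1 + t|w|$. After division by $t^2 |w|$, its singular values are therefore within $1/(t^2 |w|) + 1/t$ of the numbers $1, |w-1|, 0, 0, 0$, suitably ordered. Hence
\[
\lim_{t \rightarrow \infty} \rho_A(z) = \min \left\{ \frac{|z-1|}{|z|} , \, \frac{|z|}{|z-1|} \right\} , \qquad z \neq 0, 1 .
\]
The limit is the ratio belonging to the normal matrix $\mbox{diag}(0,1)$, although $1$ is not an eigenvalue of $A$.

For instance, take $t = 10^4$. Then $\rho_A(1) < 2 \cdot 10^{-4}$, while $\rho_A > 0.49$ on the circle $|w-1| = 1/2$, which is the boundary of $\D(4/3, 2/3)$ in the $z$-plane. This disk is a well whenever $2 \cdot 10^{-4} \leq \epsilon \leq 0.49$. The resolvent is nearly rank one at $z = 1$ because its second singular value dips there.

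\section{Resolvents with a Prescribed Ratio} \label{sec:prescribed}

Let $\w_m := [1, w, \ldots , w^m]^T$. By a {\em form of degree $m$} we mean a function $G(w) = \w_m^H M \w_m$, where $M$ is Hermitian of order $m+1$. Every real polynomial in $\mbox{Re}\, w$ and $\mbox{Im}\, w$ is a form of some degree. We call $G$ {\em definite} if $M$ is positive definite, and we then write $M = L^H L$ with $L$ invertible. Given also an integer $k \geq 0$, a vector $b \in \mathbb{R}^k$, and a real $k$ by $k$ diagonal matrix $D$, consider
\begin{equation}
F(w) := \left[ \begin{array}{cc} L \w_m & 0 \\ b & D \end{array} \right] . \label{block}
\end{equation}
If $k = 0$, then $F$ is a single column of norm $G(w)^{1/2}$.

\begin{theorem} \label{thm:realize}
Let $F_1$ and $F_2$ be as in (\ref{block}), with parameters $m_1, k_1$ and $m_2, k_2$. Let $c > 0$ and $F := F_1 \oplus c F_2$. For every
\[
n \geq m_1 + m_2 + 2(k_1 + k_2) + 4
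\]
there are nilpotent $n$ by $n$ matrices $A_t$, of rank at most $n-2$, such that
\[
\lim_{t \rightarrow \infty} \rho_{A_t}(1/w) = \frac{\sigma_2(F(w))}{\sigma_1(F(w))} ,
\]
uniformly on compact subsets of $\C \setminus \{0\}$.
\end{theorem}

\begin{proof}
Let $J$ be the matrix of order $m+1$ with ones on the subdiagonal and zeros elsewhere. The first column of $(I - wJ)^{-1}$ is $\w_m$. Hence the function (\ref{block}) equals $(I - wN)^{-1} E$, where $N = LJL^{-1} \oplus 0_k$ is nilpotent and $E$ is the value of the function at $0$.

Taking block diagonal sums, we obtain the same representation for $F_1 \oplus cF_2$. Now $N$ has order $p = m_1 + m_2 + k_1 + k_2 + 2$, and $E$ has $q = k_1 + k_2 + 2$ columns. Define
\[
A_t := \left[ \begin{array}{cc} N & tE \\ 0 & 0_q \end{array} \right] \oplus 0_{n-p-q} .
\]
This matrix is nilpotent and has at least two zero rows. Its resolvent at $1/w$ is a scalar multiple of
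\[
\frac{1}{tw} (I - wA_t)^{-1} =
\left[ \begin{array}{cc} (tw)^{-1} (I - wN)^{-1} & F(w) \\ 0 & (tw)^{-1} I \end{array} \right] \oplus (tw)^{-1} I .
\]
All blocks other than $F(w)$ tend to zero uniformly on compact subsets of $\C \setminus \{0\}$, and $F(w)$ is never zero.
\end{proof}

When $k_1 = k_2 = 0$ and $c = 1$, the limit is
\begin{equation}
\min \{ (G_2/G_1)^{1/2} , \, (G_1/G_2)^{1/2} \} . \label{quotient}
\end{equation}
Representing positive polynomials by quotients of sums of squared moduli is a classical subject, going back to Quillen \cite{Quillen}. We need only an approximate representation, which is easy to obtain directly.

\begin{theorem} \label{thm:shape}
Let $X \subset \C \setminus \{0\}$ be compact, let $\gamma : X \rightarrow [0,1]$ be continuous, and let $\eta > 0$. There is a nilpotent matrix $A$, of some order, such that $|\rho_A - \gamma| < \eta$ on $X$.
\end{theorem}

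\begin{proof}
After a small change in $\gamma$ we may assume that $\gamma > 0$. All approximations below are uniform on $\{ w : 1/w \in X \}$. By the Stone--Weierstrass theorem, $2 \log \gamma(1/w)$ can be approximated by a form $T$, say of degree $m$. For a large constant $a$, both $P_1 := a \| \w_m \|^2$ and $P_2 := P_1 + T$ are definite.

A form is a sum of squared moduli of polynomials in $w$ exactly when its matrix is positive semidefinite. Such forms are closed under sums and products, so they include the partial sums of $e^{P_i} = \sum_j P_i^j / j!$. Adding a small multiple of the identity to the matrices of these partial sums gives definite forms $G_i$ as close as we wish to $e^{P_i}$. Then $(G_2/G_1)^{1/2}$ is close to $e^{T/2}$, and hence to $\gamma(1/w)$. The function $\min \{ x, 1/x \}$ is Lipschitz on $(0,\infty)$ and equals $x$ on $(0,1]$, so (\ref{quotient}) is also close to $\gamma(1/w)$. Theorem \ref{thm:realize} completes the proof.
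\end{proof}

Thus, away from the spectrum, $S_{\epsilon}(A)$ can approximate disks, rings, nested rings, or any other prescribed configuration, provided that $n$ may be large. From now on we keep track of $n$.

\begin{theorem} \label{thm:deepexample}
Let $n \geq 5$, $\epsilon \in (0,1)$, and $\delta > 0$. There is a nilpotent $n$ by $n$ matrix $A$, of rank at most $n-2$, with $n-4$ disjoint $\delta$-wells. In particular, $S_{\epsilon}(A)$ has at least $n-4$ free components of depth greater than $\delta$.
\end{theorem}

\begin{proof}
Put $m = n-4$, and take the definite forms $G_1 = 1$, of degree $0$, and $G_2 = |w^m - 1|^2 + \kappa \| \w_m \|^2$, of degree $m$, where $\kappa > 0$. Fix $a \in (\epsilon, 1)$. The set $\{ w : |w^m - 1| < a \}$ has $m$ components, each containing an $m$th root of unity, and its closure does not contain $0$. As $\kappa \rightarrow 0$, the quantity (\ref{quotient}) tends uniformly to $a$ on the boundaries of these components and tends to $0$ at the roots of unity. Choose $\kappa$ small, and then choose $t$ large in Theorem \ref{thm:realize}. The images of the $m$ components under $w \mapsto 1/w$ satisfy (\ref{well}).
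\end{proof}

\section{Matrices with Cubically Many Components} \label{sec:cubic}

The constant blocks $b$ and $D$ in (\ref{block}) have not yet been used. They allow us to compose a form with a rational function of one variable. The numbers of oscillations multiply under composition, while the dimensions in Theorem \ref{thm:realize} only add. The calculation rests on the secular equation for a rank one modification of a diagonal matrix \cite{Golub}.

\begin{theorem} \label{thm:cubic}
Let $n \geq 12$ and $\epsilon \in (0,1)$, and put $r := \lfloor n/6 \rfloor - 1$. There is a nilpotent $n$ by $n$ matrix $A$, of rank at most $n-2$, with $2r^3$ disjoint wells. In particular, $S_{\epsilon}(A)$ has at least $2r^3$ free components.
\end{theorem}

\begin{proof}
We first construct a scalar function with the desired sign pattern. Let $m = 2r$ and
\[
G(w) := \| \w_m \|^2 + \mbox{Re}\, w^m .
\]
The matrix of this form has smallest eigenvalue $1/2$, so $G$ is definite and $G \geq 1/2$ everywhere. On the unit circle, $G(e^{i\vartheta}) = m + 1 + \cos m\vartheta$.

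Choose a real polynomial $p$ of degree $r$ with $r$ simple zeros in $(m, m+2)$, and choose distinct numbers $d_1, \ldots , d_{r+1}$ in $(0, \epsilon^2/4)$. By partial fractions,
\[
h(x) := \frac{x \, p(x)}{\prod_{j=1}^{r+1} (x - d_j)} = \sum_{j=1}^{r+1} \frac{c_j x}{x - d_j}
\]
with real nonzero $c_j$. As $\vartheta$ runs through one period, $G(e^{i\vartheta})$ crosses each zero of $p$ exactly $2m$ times. Thus $h(G(e^{i\vartheta}))$ changes sign $2mr$ times, and there are angles
\[
\alpha_1 < \beta_1 < \alpha_2 < \cdots < \alpha_{mr} < \beta_{mr} < \alpha_{mr+1} := \alpha_1 + 2\pi
\]
such that it is negative at each $\alpha_j$ and positive at each $\beta_j$. By continuity, $h(G)$ keeps these signs along the corresponding radial segments in a thin closed annulus $X$ about the unit circle. Within the range of radii of $X$, choose
\[
R_0 < R_1' < R_1 < \cdots < R_r' < R_r ,
\]
and define
\[
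T(w) := -a \prod_{l=1}^r \big( |w|^2 - (R_l')^2 \big)^2 , \qquad \Theta := T + h(G) .
\]
The function $T$ is a form of degree $m$. Take $a > 0$ so large that $\Theta < 0$ on all of the circles $|w| = R_l$. Since $T \leq 0$, we also have $\Theta < 0$ on the radial segments at the angles $\alpha_j$. Therefore $\Theta < 0$ on the boundary of each of the $r \cdot mr = 2r^3$ disjoint cells
\[
U_{lj} := \{ R e^{i\vartheta} : R_{l-1} < R < R_l , \ \alpha_j < \vartheta < \alpha_{j+1} \} .
\]
At the point $R_l' e^{i\beta_j} \in U_{lj}$ we have $T = 0$ and $\Theta > 0$.

Next we reproduce the sign of $\Theta$ with singular values. For small $\kappa > 0$, the forms
\[
G_1 := G + \kappa T , \qquad G_2 := G
\]
are definite and are at least $1/3$ on $X$. Let $\mathcal{I}_1 := \{ j : c_j > 0 \}$ and $\mathcal{I}_2 := \{ j : c_j < 0 \}$. For $i = 1, 2$, let $F_i$ be the function (\ref{block}) built from $G_i$ and
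\[
b = \big[ \sqrt{\kappa |c_j|} \, \big]_{j \in \mathcal{I}_i} , \qquad D = \mbox{diag} \big( \sqrt{d_j} \, \big)_{j \in \mathcal{I}_i} .
\]
For $w \in X$, put $x_i := \sigma_1(F_i(w))^2$, so that $x_i \geq G_i \geq 1/3$. If $y$ is the first column of $F_i$, then $F_i F_i^H = y y^H + \Delta$, where $\Delta = 0 \oplus D^2$. The eigenvalue $x_i$ of this matrix exceeds $\| \Delta \|$, so it satisfies $y^H (x_i I - \Delta)^{-1} y = 1$. Multiplying by $x_i$ gives
\begin{equation}
x_i = G_i + \kappa \sum_{j \in \mathcal{I}_i} \frac{|c_j| \, x_i}{x_i - d_j} . \label{secular}
\end{equation}
The functions $x/(x - d_j)$ are bounded and Lipschitz for $x \geq 1/3$. Hence (\ref{secular}) gives $x_i = G + O(\kappa)$, and substituting this back into (\ref{secular}) gives
\begin{equation}
x_1 - x_2 = \kappa \, \Theta + O(\kappa^2) , \label{difference}
\end{equation}
uniformly on $X$.

Now let $F := F_1 \oplus \epsilon F_2$. Deleting the first column of $F_i$ leaves a matrix of norm less than $\epsilon/2$, so $\sigma_2(F_i) < \epsilon/2$. For small $\kappa$ we have $\sqrt{x_1} > \epsilon \sqrt{x_2} > \epsilon/2$ on $X$. These are therefore the two largest singular values of $F$, and
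\[
\frac{\sigma_2(F)}{\sigma_1(F)} = \epsilon \sqrt{x_2 / x_1} \quad \mbox{on } X .
\]
By (\ref{difference}), we can fix $\kappa$ so that this ratio exceeds $\epsilon$ on every $\partial U_{lj}$ and is less than $\epsilon$ at every point $R_l' e^{i\beta_j}$. Theorem \ref{thm:realize} applies, because
\[
2m + 2(r+1) + 4 = 6(r+1) \leq n .
\]
For large $t$, the images of the cells under $w \mapsto 1/w$ are wells for $A_t$.
\end{proof}

If $T$ and $h$ are replaced by their negatives in the definition of $F$, the cell boundaries lie in $S_{\epsilon}(A)$ and the chosen interior points do not. So a single component of $S_{\epsilon}(A)$ can also have $2r^3$ holes.

\section{An Upper Bound for General Matrices} \label{sec:upper}

The exponent $3$ in Theorem \ref{thm:cubic} cannot be increased. We follow the standard method of counting critical points with B\'ezout's inequality, as in \cite{Milnor}. That inequality states that $k$ polynomials in $k$ complex variables have at most as many isolated common zeros as the product of their degrees \cite[Section 12.3]{Fulton}. The main point is to apply it to a curve in four variables, without eliminating the singular values.

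\begin{theorem} \label{thm:upper}
For every $n$ by $n$ matrix $A$ and every $\epsilon \in (0,1)$, the set $S_{\epsilon}(A)$ has at most $2n^3 - n^2$ free components, and hence at most $2n^3$ components in all.
\end{theorem}

\begin{proof}
Let $\Omega_1, \ldots , \Omega_K$ be distinct free components, with union $\Omega$. Choose points $z_j \in \Omega_j$ and numbers $\epsilon_1, \epsilon_2$ with $\max_j \rho_A(z_j) < \epsilon_1 < \epsilon_2 < \epsilon$.

The Hermitian matrices with a repeated eigenvalue form a real algebraic set of dimension $n^2 - 3$ \cite{vNW}. By the polar decomposition, the complex matrices with a repeated singular value form a semialgebraic set of real dimension at most $2n^2 - 3$. Adding arbitrary multiples of $I$ raises the dimension to at most $2n^2 - 1$. Consequently, there are matrices $B$ arbitrarily close to $A$ such that $B - zI$ has distinct singular values for every $z \in \C$. By Theorem \ref{thm:simple}, we can choose such a $B$ with no eigenvalue in $\overline{\Omega}$, with $\rho_B(z_j) < \epsilon_1$ for all $j$, and with $\rho_B > \epsilon_2$ on $\partial \Omega$.

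The function $\rho_B$ is real analytic on $\Omega$. By Sard's theorem it has a regular value $a \in (\epsilon_1, \epsilon_2)$. Then $\Gamma := \{ z \in \Omega : \rho_B(z) = a \}$ is a compact smooth curve, with at least one closed loop in each $\Omega_j$. Write $z = x + iy$. After multiplying $B$ by a suitable number of modulus one, which rotates the whole picture, we may assume that all critical points of $x$ on $\Gamma$ are nondegenerate. There are at least $2K$ of them. In terms of
\[
q(x,y) := \sigma_n(B - zI)^2 - a^2 \sigma_{n-1}(B - zI)^2 ,
\]
each of these points satisfies
\begin{equation}
q = q_y = 0 , \qquad q_x \neq 0 , \qquad q_{yy} \neq 0 . \label{morse}
\end{equation}

The polynomial
\[
P(x,y,t) := \det ( B^H B - z B^H - \bar{z} B + tI )
\]
has total degree $n$. For real $x$ and $y$, its roots in $t$ are the $n$ distinct numbers $|z|^2 - \sigma_j(B - zI)^2$. In the four variables $x, y, t_1, t_2$, define
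\[
P_1 := P(x,y,t_1) , \qquad P_2 := P(x,y,t_2) , \qquad Q := (1 - a^2)(x^2 + y^2) - t_1 + a^2 t_2 ,
\]
and
\[
Z := \det \frac{\partial (P_1, P_2, Q)}{\partial (t_1, t_2, y)} .
\]
The degree of $Z$ is at most $2n-1$. Consider the sheet of the surface $P_1 = P_2 = 0$ given by
\[
t_1 = |z|^2 - \sigma_n(B - zI)^2 , \qquad t_2 = |z|^2 - \sigma_{n-1}(B - zI)^2 .
\]
On this sheet $Q = q$, and implicit differentiation gives $Z = c \, q_y$, where $c := (\partial P_1 / \partial t_1)(\partial P_2 / \partial t_2)$. Since the roots are simple, $c \neq 0$, and $(x, y, P_1, P_2)$ are local coordinates near each point of the sheet.

Each point satisfying (\ref{morse}) thus lifts to a solution of $P_1 = P_2 = Q = Z = 0$. In the local coordinates, the Jacobian determinant of this system at that solution is $\pm c \, q_x q_{yy} \neq 0$. The solution is therefore isolated in $\C^4$. B\'ezout's inequality gives
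\[
2K \leq n \cdot n \cdot 2 \cdot (2n-1) ,
\]
so $K \leq 2n^3 - n^2$. At most $n$ further components contain eigenvalues.
\end{proof}

\section{Counting Deep Components} \label{sec:deep}

The components in Theorem \ref{thm:cubic} arise from a small difference between two nearly equal quantities. We now show that most of them have to be shallow, for any matrix. The idea is to attach to $A$ a measure of total mass $n-2$, and to prove that each free component carries an amount of mass determined by its depth.

Let $C_k(z)$ be the $k$th compound matrix of $A - zI$, that is, the matrix of its $k$ by $k$ minors, with $C_0 := 1$. It is a matrix polynomial, and $\| C_k(z) \|$ is the product of the $k$ largest singular values of $A - zI$. The logarithm of this product is subharmonic; see \cite{Aupetit}. Put
\[
u := \log \| C_{n-2} \| , \qquad v := \log \epsilon + 2 \log \| C_{n-1} \| - \log | \det (A - zI) | .
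\]
Then $u$ is subharmonic on $\C$, while $v$ is subharmonic off the spectrum. Off the spectrum both functions are continuous, and
\begin{equation}
\phi := v - u = \log ( \epsilon / \rho_A ) . \label{phi}
\end{equation}
Since $u(z) = (n-2) \log |z| + o(1)$ as $z \rightarrow \infty$, the Riesz measure $\mu := \Delta u / 2\pi$ is a positive measure with
\begin{equation}
\mu(\C) = n-2 . \label{mass}
\end{equation}

We use two standard facts about the Green's function $\mathcal{G}_W \geq 0$ of a bounded domain $W$, normalized to have the singularity $-\log |z - \zeta|$ \cite[Sections 4.4 and 4.5]{Ransford}. The first is the Riesz decomposition: $u + \int_W \mathcal{G}_W(\cdot, \zeta) \, d\mu(\zeta)$ is harmonic in $W$. The second is subordination: if $g : W \rightarrow W'$ is an analytic map between bounded domains, then $\mathcal{G}_W(z, \zeta) \leq \mathcal{G}_{W'}(g(z), g(\zeta))$.

The next theorem is similar in spirit to Dufresnoy's theorem, that a meromorphic function on a disk cannot vary quickly at the center if the spherical area of its image is small \cite{Dufresnoy}. Here the norm is a spectral norm, and the domain need not be simply connected.

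\begin{theorem} \label{thm:mass}
Let $\Omega$ be a free component of $S_{\epsilon}(A)$ with depth $\delta$. For all $\theta > 0$ and $\beta \in (0,1)$, we have $\mu(\Omega) \geq 1/\Phi$, where
\begin{equation}
\Phi := \frac{1}{1-\beta} \left[ 1 + \frac{1}{\theta} + \frac{1+\theta}{\delta} \left( 1 + \log \Big( 1 + \frac{4(1+\theta)}{\theta \beta} \Big) \right) \right] . \label{Phi}
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:simple}, the function $\phi$ in (\ref{phi}) is continuous on $\overline{\Omega}$ and vanishes on $\partial \Omega$. In $\Omega$ we have $0 < \phi \leq \delta$, with $\phi(z_0) = \delta$ at some point $z_0$. Set
\[
\tau := \frac{\beta \delta}{1+\theta} , \qquad \ell := \frac{\delta}{\theta} .
\]
Let $\xi, \xi'$ be unit left and right singular vectors for the largest singular value of $C_{n-2}(z_0)$. The scalar polynomial $f_0(z) := \xi^H C_{n-2}(z) \xi'$ satisfies $|f_0| \leq \| C_{n-2} \|$, with equality at $z_0$. Thus
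\[
\psi := u - \log |f_0|
\]
is a continuous function from $\overline{\Omega}$ to $[0, \infty]$, and $\psi(z_0) = 0$.

We first find a second polynomial that differs appreciably from $f_0$. Let $U$ be the component containing $z_0$ of the open set
\[
\{ z \in \Omega : \psi(z) < \tau , \ \phi(z) > \delta - \tau \} .
\]
Its closure lies in $\Omega$ and contains no zero of $f_0$. Hence $\phi + \psi = v - \log |f_0|$ is subharmonic near $\overline{U}$. By the maximum principle, there is a point $z_1 \in \partial U$ with $\phi(z_1) + \psi(z_1) \geq \delta$. At a boundary point of $U$, either $\psi = \tau$ or $\phi = \delta - \tau$. In both cases we conclude that $\psi(z_1) = \tau$.

Form a polynomial $f_1$ from the singular vectors at $z_1$, just as $f_0$ was formed at $z_0$, and let $g := f_1 / f_0$. Then $|g| \leq e^{\psi}$ at all points of $\Omega$ where $f_0 \neq 0$. In particular $|g(z_0)| \leq 1$, while $|g(z_1)| = e^{\tau}$. Since $\overline{U}$ is connected, for each $y \in [0, \tau]$ there is a point $\zeta_y \in \overline{U}$ with
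\[
|g(\zeta_y)| = e^y .
\]

Next consider $\Psi := \phi - \theta \psi$. On $\overline{U}$ we have
\[
\Psi \geq \delta - (1+\theta) \tau = (1-\beta) \delta > 0 .
\]
Let $W$ be the component of $\{ z \in \Omega : \Psi(z) > 0 \}$ that contains $\overline{U}$. Then $\Psi = 0$ on $\partial W$. In $W$ we have $\psi < \phi / \theta \leq \ell$, so $f_0$ has no zeros there and $g$ maps $W$ analytically into $\D(0, e^{\ell})$.

Let $H(z) := \int_W \mathcal{G}_W(z, \zeta) \, d\mu(\zeta) \geq 0$. Since $u + H$ is harmonic in $W$, the function
\[
\Psi - (1+\theta) H = v + \theta \log |f_0| - (1+\theta)(u + H)
\]
is subharmonic there. It is bounded above by $\Psi$, which vanishes on $\partial W$, so it is nonpositive. Evaluating at $\zeta_y$ and using subordination, we obtain
\begin{equation}
(1-\beta) \delta \leq (1+\theta) \int_W \mathcal{G}_{\D(0, e^{\ell})} \big( g(\zeta_y), g(\zeta) \big) \, d\mu(\zeta) , \qquad 0 \leq y \leq \tau . \label{green}
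\end{equation}

It remains to estimate the Green's function of the disk. For two points with given moduli, it is largest when they lie on the same ray. If the moduli are $e^y$ and $e^{y'}$, and if $s := \ell - y$ and $s' := \ell - y'$, it is therefore at most
\[
\log \frac{\sinh ((s+s')/2)}{\sinh (|s-s'|/2)}
\leq \min \{ s, s' \} + \log \frac{s+s'}{|s-s'|}
\leq \ell + \log \left( 1 + \frac{2\ell}{|y-y'|} \right) .
\]
The first inequality holds because $e^{-x} \sinh(x) / x$ decreases for $x > 0$. The second holds because $\min \{ s, s' \} \leq s \leq \ell$. The final bound, read as $\ell$, is also valid when the second point is $0$. For every $y'$,
\[
\frac{1}{\tau} \int_0^{\tau} \log \left( 1 + \frac{2\ell}{|y-y'|} \right) dy
\leq \frac{2}{\tau} \int_0^{\tau/2} \log \left( 1 + \frac{2\ell}{x} \right) dx
\leq 1 + \log \left( 1 + \frac{4\ell}{\tau} \right) ,
\]
where we used $1 + 2\ell/x \leq (1 + 4\ell/\tau) \, \tau/(2x)$ for $0 < x \leq \tau/2$. Insert the bound on the Green's function into (\ref{green}), and then average over $y \in [0,\tau]$. This gives
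\[
(1-\beta) \delta \leq (1+\theta) \big( \ell + 1 + \log (1 + 4\ell/\tau) \big) \, \mu(\Omega) .
\]
Substituting the values of $\ell$ and $\tau$ proves the theorem.
\end{proof}

\begin{corollary} \label{cor:count}
Let $A$ be any $n$ by $n$ matrix, and let $\epsilon \in (0,1)$. For $\delta > 0$, let $K(\delta)$ be the number of free components of $S_{\epsilon}(A)$ with depth at least $\delta$.
\begin{enumerate}
\item
$K(\delta) \leq (8/3 + 12/\delta)(n-2)$. In particular, at most $20(n-2)$ free components meet $S_{\epsilon/2}(A)$.
\item
The sum of $\min \{ \delta(\Omega), 1 \}$ over all free components $\Omega$ is at most $15(n-2)$.
\item
$K(\delta) \leq \big( 1 + O(\delta^{-1/2} \log \delta) \big)(n-2)$ as $\delta \rightarrow \infty$, with an absolute implied constant. Hence there is a number $\delta_n$, depending only on $n$, such that $K(\delta_n) \leq n-2$.
\end{enumerate}
\end{corollary}

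\begin{proof}
The free components are disjoint, so by (\ref{mass}) their masses add up to at most $n-2$. For fixed $\theta$ and $\beta$, the quantity (\ref{Phi}) decreases with $\delta$. Therefore $K(\delta) \leq (n-2) \Phi$. The choice $\theta = 1$, $\beta = 1/4$ gives
\[
\Phi = \frac{8}{3} + \frac{8(1 + \log 33)}{3\delta} \leq \frac{8}{3} + \frac{12}{\delta} ,
\]
which is less than $20$ when $\delta = \log 2$. This proves item 1. It also gives $\mu(\Omega) \geq \frac{3}{44} \min \{ \delta(\Omega), 1 \}$, which proves item 2. For item 3, take $\theta = \delta^{1/2}$ and $\beta = \delta^{-1/2}$, and note that $K(\delta)$ is an integer.
\end{proof}

By Theorem \ref{thm:deepexample}, the bound $n-2$ in item 3 cannot be lowered below $n-4$. Item 2 shows that whenever there are order $n^3$ free components, most of them have depth $O(n^{-2})$. It also shows that there are no free components when $n = 2$.

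\section{Consequences for the Comparison with Pseudospectra} \label{sec:pseudo}

The matrices constructed so far have a multiple eigenvalue. A reader might suspect that free components disappear in the setting most favorable to \cite[Theorem 2]{GKS}, where the eigenvalues are distinct and the radii in (\ref{disks}) are all close to $1$. They do not.

\begin{corollary} \label{cor:pseudo}
Let $0 < \epsilon' < \epsilon < 1$ and $0 < \eta < 1$. In each of the following statements, the $n$ by $n$ matrix $A$ can be chosen to have distinct eigenvalues $\lambda_j$ with $|\sigma_{n-1}(A - \lambda_j I) - 1| < \eta$ for all $j$.
\begin{enumerate}
\item
For $n \geq 12$, there is a matrix $A$ such that at least $2(\lfloor n/6 \rfloor - 1)^3$ components of $S_{\epsilon}(A)$ are disjoint from all of the disks (\ref{disks}).
\item
For $n \geq 5$, there is a matrix $A$ such that at least $n-4$ components of $S_{\epsilon}(A)$ meet $S_{\epsilon'}(A)$ and are disjoint from all of the disks (\ref{disks}). For this matrix, no $\alpha > 0$ satisfies
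\begin{equation}
S_{\epsilon'}(A) \subseteq \Lambda_{\alpha}(A) \subseteq S_{\epsilon}(A) . \label{sandwich}
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Let $A_0$ be the matrix from Theorem \ref{thm:cubic}, or the matrix from Theorem \ref{thm:deepexample} with $\delta = \log(\epsilon/\epsilon')$. After a unitary similarity, we may assume that $A_0$ is strictly upper triangular. Replace each zero on its superdiagonal by a small nonzero number. By Theorem \ref{thm:simple}, the resulting matrix $A_1$ has the same wells or $\delta$-wells. Since $A_1$ has rank $n-1$ and $A_0$ has rank at most $n-2$,
\[
0 < s := \sigma_{n-1}(A_1) \leq \| A_1 - A_0 \| .
\]
The matrix $A_2 := A_1 / s$ has $\sigma_{n-1}(A_2) = 1$. Because $\rho_{A_2}(z) = \rho_{A_1}(sz)$, its wells are those of $A_1$ dilated by $1/s$. They lie in $|z| > 3$ if the perturbation was small enough.

Now obtain $A$ by adding to $A_2$ a diagonal matrix with distinct entries $\lambda_j$. Take these entries of modulus less than $\eta/2$, and small enough to preserve the wells. The $\lambda_j$ are the eigenvalues of $A$, and $\| A - \lambda_j I - A_2 \| < \eta$. So the radii in (\ref{disks}) are within $\eta$ of $1$, and the disks lie in $|z| < 3$. This proves both counts.

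Finally, suppose that (\ref{sandwich}) holds, and let $z \in S_{\epsilon'}(A)$ belong to a free component $\Omega$ of $S_{\epsilon}(A)$. The component of $\Lambda_{\alpha}(A)$ containing $z$ is a connected subset of $S_{\epsilon}(A)$, so it lies in $\Omega$. But it contains an eigenvalue, which is a contradiction.
\end{proof}

Thus the restriction to the disks in \cite[Theorem 2]{GKS} cannot be removed, even if the two thresholds are moved arbitrarily far apart and the level of the pseudospectrum is allowed to depend on $A$. This is already so for $n = 5$. The matrices in Corollary \ref{cor:pseudo} depend on the thresholds. For a fixed matrix with distinct eigenvalues, $S_{\epsilon}(A)$ does lie inside the disks once $\epsilon$ is small enough.

\section{Remaining Open Problems} \label{sec:open}

A pseudospectrum can be explored by growing a region outward from each eigenvalue. The examples above show that the same procedure can miss parts of $S_{\epsilon}(A)$ on which the rank one approximation is extremely accurate. Corollary \ref{cor:count} shows that fewer than $21n$ components of $S_{\epsilon}(A)$ always suffice to cover $S_{\epsilon/2}(A)$, but it does not say how to find them. An efficient way to locate the deep free components would be useful.

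We have determined the order of the maximal number of components, but not its leading constant. Our bounds for that constant are $1/108$ and $2$. For $n \geq 5$, the largest number of free components that can simultaneously be made arbitrarily deep is $n-4$, $n-3$, or $n-2$, and we do not know which. Nor have we decided whether free components occur for $n = 3$ or $n = 4$.

Finally, the factor $1/\delta$ in Corollary \ref{cor:count} has not been shown to be sharp. Theorem \ref{thm:cubic} implies that some factor tending to infinity as $\delta \rightarrow 0$ is needed. How the count passes from order $n$ to order $n^3$ as the depth decreases is left open.

\begin{thebibliography}{99}

\bibitem{Aupetit}
B.~Aupetit, {\em On log-subharmonicity of singular values of matrices}, Studia Math. 122 (1997), pp.~195--200.

\bibitem{Buhovsky}
L.~Buhovsky, I.~Polterovich, L.~Polterovich, E.~Shelukhin, and V.~Stojisavljevi\'c, {\em Persistent transcendental B\'ezout theorems}, arXiv:2307.02937, 2023.

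\bibitem{Condori}
A.~A. Condori, {\em Maximum principles for matrix-valued analytic functions}, arXiv:1901.07171, 2019.

\bibitem{CrouGreen}
M.~Crouzeix and A.~Greenbaum, {\em Update to: Spectral sets: numerical range and beyond}, arXiv:2609.22460, 2026.

\bibitem{Dufresnoy}
J.~Dufresnoy, {\em Sur les domaines couverts par les valeurs d'une fonction m\'eromorphe ou alg\'ebro\"{\i}de}, Ann. Sci. \'Ecole Norm. Sup. 58 (1941), pp.~179--259.

\bibitem{Fulton}
W.~Fulton, {\em Intersection Theory}, 2nd ed., Springer, 1998.

\bibitem{Golub}
G.~H. Golub, {\em Some modified matrix eigenvalue problems}, SIAM Rev. 15 (1973), pp.~318--334.

\bibitem{GKS}
A.~Greenbaum, F.~Kyanfar, and A.~Salemi, {\em When is the resolvent like a rank one matrix?}, SIAM J. Matrix Anal. Appl. 47 (2026), pp.~1326--1348; arXiv:2501.07686.

\bibitem{GreenWell}
A.~Greenbaum and N.~Wellen, {\em Comparison of K-spectral set bounds on norms of functions of a matrix or operator}, Linear Algebra Appl. 694 (2024), pp.~52--77.

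\bibitem{Milnor}
J.~Milnor, {\em On the Betti numbers of real varieties}, Proc. Amer. Math. Soc. 15 (1964), pp.~275--280.

\bibitem{vNW}
J.~von Neumann and E.~Wigner, {\em \"Uber das Verhalten von Eigenwerten bei adiabatischen Prozessen}, Phys. Z. 30 (1929), pp.~467--470.

\bibitem{Quillen}
D.~G. Quillen, {\em On the representation of Hermitian forms as sums of squares}, Invent. Math. 5 (1968), pp.~237--242.

\bibitem{Ransford}
T.~Ransford, {\em Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{TrefEmb}
L.~N. Trefethen and M.~Embree, {\em Spectra and Pseudospectra: The Behavior of Nonnormal Matrices and Operators}, Princeton University Press, 2005.

\end{thebibliography}

\end{document}
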